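# Adversarial Resilience for Asynchronous Sampled-Data Systems with Unidentified Adversaries: The Maximal Robustly Safe Set and an $F+1$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier function (CBF) methods give sufficient conditions for a multi-agent system to remain safe while some agents act adversarially. This paper determines, up to an arbitrarily small robustness margin, the initial states from which safety can be guaranteed when up to $F$ *unidentified* agents are adversarial. The agents have heterogeneous, bounded, Lipschitz dynamics of any relative degree. Each input drives its own agent's state, and every agent samples the full state.

We first show that no controller, even a centralized continuous-time one, is safe outside a set defined by nested invariance conditions. We then construct asynchronous zero-order-hold controllers that exchange no messages and are safe wherever these conditions hold with a positive margin. The construction requires $F+1$ *visible* agents, each having two inputs whose effects the disturbance cannot confuse. Sampling intervals, measurement errors and clock rate errors must be polynomially small. The adversaries may form a majority.

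With at least $F+2$ agents, the number $F+1$ is sharp. For some system with $F$ visible agents, a centralized controller is robustly safe, but interleaved sampling defeats all deterministic message-free controllers at every sampling rate.

## I. Introduction

Safety of an autonomous system is commonly expressed as invariance of a set and enforced with a CBF [1]. Usevitch and Panagou [2] extended this approach to teams that sample asynchronously and contain adversarial agents. Their results assume that the adversaries have been identified and that all inputs first appear in the same derivative of the barrier. Their distributed quadratic programs (QPs) use inputs broadcast by the other normal agents. They leave open the question of which initial states admit safety-preserving inputs for all time.

Later work has addressed parts of this question. Mustafa and Panagou [3] combine a resilient QP with a mechanism that detects adversaries from their behavior. Usevitch [4] treats matrix-valued barriers, with common sampling times and a given adversarial set. These results are sufficient conditions. Barriers derived from games can describe large or maximal robust safe sets [5], [6], but they are executed by a single controller.

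A team faces a further difficulty. Maximal safe sets generally have corners, where the team must commit to one of several incompatible maneuvers. Agents that sample at different instants may commit differently, and a normal agent that does so looks like an adversary. With $N$ agents and unauthenticated point-to-point messages, both agreement and clock synchronization require $N>3F$ [7], [8]. It is therefore unclear whether a distributed team can do as well as a centralized controller.

This paper answers that question for the system class of Section II. To our knowledge, it gives the first necessary and sufficient condition for robust safety of asynchronous teams with unidentified adversaries. The contributions are as follows:

- We define sets $\Omega^\eta$, where $\eta\ge0$ is a robustness margin, and prove that no centralized controller is safe outside $\Omega^0$ (Theorem 1).
- If some normal agent is always visible, we construct message-free asynchronous controllers that are safe from any state of $\Omega^\eta$, $\eta>0$, for all time (Theorem 2). Their safety-preserving control sets are never empty. The required sampling rate, sensor accuracy and clock rate accuracy are polynomial in the problem data. Distributed and centralized controllers then have the same robustly safe initial states (Corollary 1).
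- For $N\ge F+2$, we prove that $F$ visible agents are not enough for deterministic controllers, even with exact measurements and perfect clocks (Theorem 3).

Several ingredients come from earlier work:

- Extremal aiming and discriminating kernels are due to Krasovskii and Subbotin [9] and Cardaliaguet [10]. Recursions over fault configurations appear in fault-tolerant synthesis [11].
- Signaling through motion is used in [12], and coordination through observed actions in [13]. Running identical copies of one controller on agreed data is state machine replication [14].
- Graded forms of broadcast are known to overcome the bound $N>3F$ [15]. Our agreement rule adapts the counting argument of Dolev and Strong [16], with noisy amplitudes in place of signatures. Its two thresholds parallel the treatment of observers in [17].
- Theorem 3 uses a chain of indistinguishable executions, as in [18].

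Section II formulates the problem. Section III treats centralized controllers, and Section IV constructs the distributed ones. Section V proves sharpness and discusses limitations. Section VI concludes.

## II. Notation and Problem Formulation

The Euclidean norm is $\|\cdot\|$, and $\bar{\mathbb B}_\eta$ is the closed ball of radius $\eta$ about the origin. For a block vector $p=(p_1,\dots,p_N)$ we write $\|p\|_\Sigma=\sum_i\|p_i\|\ge\|p\|$. The Minkowski sum is $\oplus$, and $\operatorname{sat}(r)=\min\{1,\max\{0,r\}\}$. A vector $p$ is a *proximal normal* to a closed set $D$ at $y\in D$ if $y$ is a nearest point of $D$ to $y+p$. Equivalently,

$$2p^T(z-y)\le\|z-y\|^2\qquad\forall z\in D. \tag{1}$$

### A. Problem Formulation

The agents are $\mathcal V=\{1,\dots,N\}$, and the joint state is $x=(x_1,\dots,x_N)\in\mathbb R^n$. The dynamics are

$$\dot x_i=f_i(x,u_i)+\phi_i(t),\qquad u_i\in\mathcal U_i,\quad\phi_i(t)\in\Phi_i, \tag{2}$$

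with measurable disturbances. Let $W_i(x,u)=f_i(x,u)+\Phi_i$ be the set of velocities of agent $i$ under input $u$.

**Assumption 1.** Each $\mathcal U_i$ is nonempty and compact. Each $\Phi_i$ is nonempty, compact and convex. Each $f_i$ is continuous and $L$-Lipschitz in $x$. Every joint velocity allowed by (2) has norm at most $M$. We take $L,M\ge1$.

Let $\mathbb A$ be a nonempty collection of subsets of $\mathcal V$ that is closed under taking subsets. The main example is $\mathbb A=\{A:|A|\le F\}$. An unknown set $A\in\mathbb A$ is *adversarial*. Its members may apply any measurable inputs in their sets $\mathcal U_j$, so they may also imitate normal behavior for as long as they like. The other agents are *normal*.

A closed safe set $S_A$ is given for each $A\in\mathbb A$. Dependence on $A$ allows one to protect only the normal agents.

**Remark 1.** Control-affine agents are a special case of (2), and no condition is placed on relative degree. If the safe sets are bounded, locally Lipschitz dynamics can be made to satisfy Assumption 1 by modifying them outside a large ball.

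A normal agent $i$ samples at times $0\le t_i^0<t_i^1<\cdots\to\infty$, where $t_i^0\le\Gamma$ and $t_i^{k+1}-t_i^k\le\Gamma$. At each of these times it reads $x$ with error at most $\nu$. It also reads a local clock $c_i$ that has an unknown offset and satisfies

$$|c_i(t)-c_i(s)-(t-s)|\le\rho|t-s|.$$

A *local controller* is a deterministic rule that selects an input from the agent's readings so far and holds it until the next sample. A default input is applied before $t_i^0$. No messages are exchanged.

Local controllers are *safe from $x_0$* if $x(t)\in S_A$ for all $t\ge0$ whenever $x(0)=x_0$. This must hold for every $A\in\mathbb A$ and all admissible adversarial inputs, disturbances, sampling times, clocks and measurement errors. The controllers may depend on $x_0$, but not on $A$.

**Remark 2.** In [2], the sampling intervals are $\Gamma_i+\delta_i(k)$ with $|\delta_i(k)|\le\delta_i^{\max}$. Counting samples then provides a clock with $\rho=\delta_i^{\max}/(\Gamma_i-\delta_i^{\max})$. If an agent has a separate timer, its sampling may be arbitrarily irregular within the bound $\Gamma$.

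Our benchmark is a *centralized controller*. It commands all agents in continuous time, using the exact history of the state, inputs and disturbances. It is not told $A$. An *execution for $A$* is a solution of (2) from $x_0$ in which the agents outside $A$ obey their commands.

We require only that executions exist and can be continued. That is, any execution for $A$, cut at any time, extends to an execution for $A$ with any constant disturbances and any constant inputs of the agents in $A$. The controller is *safe from $x_0$* if, for each $A$, all executions for $A$ remain in $S_A$. Local controllers with fixed sampling times, fixed clocks and exact measurements are a special case.

Agent $i$ is *$\kappa$-visible at $x$* if there are $u^0,u^1\in\mathcal U_i$ with

$$\operatorname{dist}\big(W_i(x,u^0),W_i(x,u^1)\big)\ge\kappa .$$

**Assumption 2.** There is $\kappa\in(0,1]$ such that, for every $A\in\mathbb A$ and $x\in S_A$, some agent outside $A$ is $\kappa$-visible at $x$.

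**Remark 3.** With at most $F$ adversaries, Assumption 2 holds if $F+1$ agents are $\kappa$-visible at each safe state. These agents may vary with the state. For a control-affine agent with input matrix $g_i$ and $\|\phi_i\|\le\phi_i^{\max}$, visibility means $\operatorname{diam}(g_i(x)\mathcal U_i)\ge2\phi_i^{\max}+\kappa$. The bounds reported for both simulations in [2] make every agent visible.

**Problem 1.** Characterize the initial states from which safety can be guaranteed when $A$ is unknown, and construct local controllers that are safe from them.

## III. The Maximal Safe Set

### A. Preliminaries

Following [2], we use the best and worst contributions of an agent, now in an arbitrary direction $p_i$:

$$\gamma_i^{\min}(x,p_i)=\min_{u\in\mathcal U_i}\max_{w\in W_i(x,u)}p_i^Tw,\qquad \gamma_i^{\max}(x,p_i)=\max_{u\in\mathcal U_i}\max_{w\in W_i(x,u)}p_i^Tw .$$

For $B\in\mathbb A$ define

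$$H_B(x,p)=\sum_{i\notin B}\gamma_i^{\min}(x,p_i)+\sum_{j\in B}\gamma_j^{\max}(x,p_j).$$

By Assumption 1, $H_B(\cdot,p)$ is Lipschitz with constant $L\|p\|_\Sigma$.

**Definition 1.** Let $\eta\ge0$. Closed sets $(D_B)_{B\in\mathbb A}$ form an *$\eta$-resilient family* if

1. $D_B\oplus\bar{\mathbb B}_\eta\subseteq S_B$;
2. $D_B\subseteq D_{B'}$ whenever $B\subseteq B'$;
3. $H_B(y,p)\le-\eta\|p\|_\Sigma$ for every $y\in D_B$ and every proximal normal $p$ to $D_B$ at $y$.

The union of the sets $D_\emptyset$ over all such families is denoted $\Omega^\eta$.

The set $D_B$ is the region to be defended once the agents in $B$ have been caught. Condition 3 relies on the help of every agent not yet caught. Condition 2 keeps a fallback available in case one of them defects. A single smooth barrier corresponds to the case in which all $D_B$ equal one regular sublevel set.

Let $\mathcal P^\eta$ denote the problem with disturbance sets $\Phi_i\oplus\bar{\mathbb B}_\eta$ and safe sets $S_A^\eta=\{x:x+\bar{\mathbb B}_\eta\subseteq S_A\}$. Its Hamiltonian is $H_B+\eta\|p\|_\Sigma$. Hence, for $\eta'\ge\eta$,

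$$\text{a family is }\eta'\text{-resilient}\iff\text{it is }(\eta'-\eta)\text{-resilient for }\mathcal P^\eta. \tag{3}$$

**Remark 4.** For a continuous Hamiltonian, every closed set $C$ has a largest closed subset satisfying Condition 3, called its discriminating kernel [10]. Denote it by $\operatorname{Disc}_B^\eta(C)$. Downward induction on $B$ shows that the largest $\eta$-resilient family is

$$D_B=\operatorname{Disc}^\eta_B\Big(S_B^\eta\cap\bigcap_{B'\in\mathbb A,\ B'\supsetneq B}D_{B'}\Big).$$

Thus $\Omega^\eta$ is closed, and it is obtained by solving one differential game for each $B$.

### B. Centralized Controllers

**Theorem 1.** *Under Assumption 1, if a centralized controller is safe from $x_0$, then $x_0\in\Omega^0$.*

*Proof.* Let $D_B$ be the closure of the set of states visited by executions for $B$. Then $x_0\in D_\emptyset$, and $D_B\subseteq S_B$ because $S_B$ is closed. If $B\subseteq B'$, every execution for $B$ is also an execution for $B'$. This gives Condition 2.

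Suppose Condition 3 fails, so that $H_B(y,p)=2a>0$ for a proximal normal $p$ at some $y\in D_B$. Choose visited states $y_m\to y$. From $y_m$, continue the execution with constant disturbances maximizing each $p_i^T\phi_i$, and with constant inputs maximizing $p_j^Tf_j(y,u_j)$ for $j\in B$. Whatever the other agents apply,

$$p^T\dot x\ge2a-L\|p\|_\Sigma\|x-y\|.$$

Fix a sufficiently small $s>0$. For large $m$, the state $z_m\in D_B$ reached $s$ time units later satisfies $p^T(z_m-y_m)\ge as$ and $\|z_m-y_m\|\le Ms$. Applying (1) to $z_m$ and letting $m\to\infty$ gives $2as\le M^2s^2$. This is false for small $s$. ∎

## IV. Asynchronous Sampling Times

This section constructs the local controllers. Time is divided into frames. In a short first part of each frame, the agents use their motion to agree exactly on an estimate of the state and to correct their clocks. In the remainder they defend the set $D_B$, where $B$ is a common list of caught agents.

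### A. Preliminaries

An adversary can make its motion ambiguous, but it cannot show very different motions to different observers. The next lemma turns this property into exact agreement.

Set $\beta=1/(2N+2)$. Consider rounds $r=1,\dots,N$, in each of which every normal agent *shows* a bit. In round $r$, each normal agent $i$ obtains a reading $b_{ij}^r\in[0,1]$ of every agent $j$, including itself. Suppose that:

- **(C1)** $|b_{ij}^r-b_{i'j}^r|\le\beta$ for all normal $i,i'$ and all $j,r$.
- **(C2)** There is a normal agent $g$ such that $b_{ig}^r$ equals the bit shown by $g$ in round $r$, for all normal $i$ and all $r$.

The identity of $g$ need not be known, even to $g$.

Agent $i$ starts with a number $a_i\in[0,1]$ and computes

$$\bar b_{ij}^r=\max_{s\le r}b_{ij}^s,\qquad q_i^0=a_i,\qquad q_i^r=\min\big\{a_i,\ r\text{th largest of }\bar b_{i1}^r,\dots,\bar b_{iN}^r\big\}.$$

Let $\ell_r=1-2r\beta$, and note that $\ell_N-\beta>0$. The agent follows two rules:

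- It shows $1$ in round $r+1$ exactly when $q_i^s\ge\ell_s-\beta$ for some $0\le s\le r$.
- After round $N$, it outputs $1$ if $q_i^r\ge\ell_r$ for some $0\le r\le N$. Otherwise it outputs $0$.

**Lemma 1.** *Suppose (C1) and (C2) hold, and $|a_i-a_{i'}|\le\beta$ for all normal $i,i'$. Then all normal agents output the same bit. If $a_i\in\{0,1\}$ for some normal $i$, that bit is $a_i$.*

*Proof.* Maxima, minima and order statistics are $1$-Lipschitz in the maximum norm. Hence $|q_i^r-q_{i'}^r|\le\beta$ for normal $i,i'$.

Suppose some normal agent outputs $1$. Then $q_g^r\ge\ell_r-\beta$ for some $r$. Let $s$ be the least such index. There are $s$ agents $j$ with $\bar b_{gj}^s\ge\ell_s-\beta>0$, where this set is empty if $s=0$. Agent $g$ is not among them, because it shows $0$ in rounds $1,\dots,s$. Therefore $s\le N-1$, and $g$ shows $1$ in round $s+1$.

For any normal $i$, these $s$ agents satisfy $\bar b_{ij}^{s+1}\ge\ell_s-2\beta=\ell_{s+1}$. Moreover, $\bar b_{ig}^{s+1}=1$ and $a_i\ge a_g-\beta\ge\ell_{s+1}$. Thus $q_i^{s+1}\ge\ell_{s+1}$, and agent $i$ outputs $1$. This proves agreement.

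Finally, an agent with $a_i=1$ outputs $1$ since $q_i^0=\ell_0$. An agent with $a_i=0$ outputs $0$ since every $q_i^r=0$. ∎

**Lemma 2.** *Let $h>0$, and suppose the normal agents hold real numbers $\xi_i$ that differ by at most $\beta h/2$. Under (C1) and (C2), in $N$ rounds they can compute one common number that lies within $h$ of every $\xi_i$.*

*Proof.* Apply Lemma 1 to

$$a_i=\operatorname{sat}\big(2\operatorname{dist}(\xi_i/h,2\mathbb Z)-\tfrac12\big).$$

On output $0$, each agent rounds $\xi_i$ to the nearest even multiple of $h$. On output $1$, it rounds to the nearest odd multiple.

If the output is $0$, no $a_i$ equals $1$, so every $\xi_i/h$ is at distance less than $3/4$ from an even integer. Two different even integers would force two of the numbers $\xi_i/h$ to differ by more than $1/2$, which is impossible. If the output is $1$, no $a_i$ equals $0$, and the same argument applies to odd integers. ∎

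### B. Signaling and Clock Correction

Fix $\eta\in(0,1]$ and define

$$Q=5nN+2,\qquad \tau=\frac{\kappa\eta^2}{128LM^2N},\qquad \sigma=\frac{\eta\tau}{16M(Q+5)},$$

$$h=\frac{\kappa\sigma}{200\sqrt n},\qquad \epsilon=\frac{\beta\kappa h}{68M^2},\qquad \delta=\frac{16M\epsilon}{\kappa},\qquad \omega=M(\delta+\epsilon).$$

Here $\tau$ is the nominal frame length, $\sigma$ is the length of a signaling slot, and $\delta$ will bound the skew between agents. These choices give

$$\omega\le\frac{\beta h}{4}\le\frac{\beta\kappa\sigma}{800},\qquad \delta+\epsilon\le\frac{\sigma}{800},\qquad 2LM\tau\le\frac{\min\{\kappa,\eta\}}{64}. \tag{4}$$

Throughout this section we assume

$$\Gamma+\nu+4\rho\tau\le\epsilon. \tag{5}$$

All agents break ties by the same fixed rules.

Each agent starts frame $0$ at its first sample. Consider a frame that agent $i$ starts at real time $T_i$, and measure local time $s$ from that start. Let $Y_i(s)$ be the agent's most recent state measurement at local time $s$. An input scheduled for local time $s$ is applied at the first sample at or after $s$.

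For $s\le2\tau$, local time $s$ occurs within $4\rho\tau$ of real time $T_i+s$. By (5), the scheduled switch therefore occurs within $\epsilon$ of $T_i+s$, and

$$\|Y_i(s)-x(T_i+s)\|\le M\epsilon. \tag{6}$$

The agents enter each frame with a reference state $\bar z$. For every $j$, let $u_j^0,u_j^1$ maximize the distance between $W_j(\bar z,u_j^0)$ and $W_j(\bar z,u_j^1)$.

Slot $l\in\{0,\dots,Q-1\}$ is the local interval $[l\sigma,(l+1)\sigma)$. An agent shows the bit $b$ in a slot by applying $u_i^b$. At the end of slot $l$, agent $i$ computes

$$\hat w_i=\frac{Y_i((l+1)\sigma)-Y_i(l\sigma)}{\sigma},\qquad b_{ij}=\operatorname{sat}\Big(\frac2\kappa\operatorname{dist}\big(\hat w_{i,j},W_j(\bar z,u_j^0)\big)-\frac12\Big), \tag{7}$$

where $\hat w_{i,j}$ is the $j$th block of $\hat w_i$. The signaling phase has three steps.

1. *Probe.* Show $0$ in slot $0$ and $1$ in slot $1$. Record $Y_i(0)$, $Y_i(\sigma)$, $Y_i(2\sigma)$ and the averages $m_i^l=\sigma^{-1}\int_{l\sigma}^{(l+1)\sigma}Y_i(s)\,ds$ for $l=0,1$.
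2. *Agree.* Use the remaining $5nN$ slots to apply Lemma 2 to each entry of these five vectors. Call the results $z_0,z_1,z_2,m^0,m^1$. The state estimate of the frame is $z=z_0$.
3. *Correct the clock.* Choose $l\in\{0,1\}$ to maximize the norm of $v=(z_{l+1}-z_l)/\sigma$. Schedule the next frame for local time $\tau+\Delta_i$, where
$$\Delta_i=v^T(m^l-m_i^l)/\|v\|^2 .$$

Step 3 uses the motion of the system as a clock. It needs only that the system moves during one of the probe slots, and it does not need to know which agent is responsible.

**Lemma 3.** *Suppose the start times $T_i$ of the normal agents differ by at most $\delta$, and let $T$ be one of them. Suppose these agents share $\bar z$, some normal agent is $(15\kappa/16)$-visible at $\bar z$, and $\|x(t)-\bar z\|\le2M\tau$ on $[T,T+Q\sigma]$. Then all normal agents compute the same $z$. Moreover, their next start times $T_i'$ satisfy*

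$$\|z-x(T)\|\le\sigma,\qquad |T_i'-T_i-\tau|\le2\sigma,\qquad|T_i'-T_{i'}'|\le\delta .$$

*Proof.* By (6), $\|Y_i(s)-x(T+s)\|\le\omega$ for every normal $i$. Let $w^l$ be the true mean velocity on $[T+l\sigma,T+(l+1)\sigma]$. In slot $l$, each $\hat w_i$ is within $2\omega/\sigma$ of $w^l$. Two readings (7) of the same agent thus differ by at most $8\omega/(\kappa\sigma)\le\beta$. This is (C1).

Let $g$ be the visible normal agent, and suppose it shows $b$ in slot $l$. It applies $u_g^b$ throughout the corresponding real interval, except for a total time of at most $2(\delta+\epsilon)$. The distance from $\dot x_g$ to $W_g(\bar z,u_g^b)$ is at most $2LM\tau$ while it does so, and at most $2M$ otherwise.

This set is convex, so the bounds can be averaged. By (4), both $w_g^l$ and $\hat w_{i,g}$ lie within

$$2LM\tau+6\omega/\sigma\le\kappa/16$$

of $W_g(\bar z,u_g^b)$. The distance in (7) is therefore at most $\kappa/16$ if $b=0$, and at least $7\kappa/8$ if $b=1$. This is (C2).

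The recorded entries of different normal agents differ by at most $2\omega\le\beta h/2$, so Lemma 2 applies. Each agreed vector is within $\sqrt n\,h$ of every normal agent's record. In particular,

$$\|z_l-x(T+l\sigma)\|\le\sqrt n\,h+\omega\le\kappa\sigma/100,\qquad l=0,1,2. \tag{8}$$

It remains to analyze the clocks. The vectors $w_g^0$ and $w_g^1$ are at least $13\kappa/16$ apart, so one of $w^0,w^1$ has norm at least $13\kappa/32$. By (8), each $(z_{l+1}-z_l)/\sigma$ is within $\kappa/50$ of $w^l$. Hence $\|v\|\ge\kappa/3$ and $|\Delta_i|\le3\sqrt n\,h/\kappa<\sigma$. Since $T_i'$ is within $\epsilon$ of $T_i+\tau+\Delta_i$, the second bound follows.

For the selected $l$, define

$$\bar x(t)=\frac1\sigma\int_{t+l\sigma}^{t+(l+1)\sigma}x(s)\,ds,\qquad G(t)=t-\frac{v^T\bar x(t)}{\|v\|^2}.$$

For $|t-T|\le\delta$, the derivative of $\bar x$ is within $2M\delta/\sigma$ of $w^l$. It is therefore within $\kappa/6\le\|v\|/2$ of $v$, which gives $|G'(t)|\le1/2$.

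By (6), $\|m_i^l-\bar x(T_i)\|\le M\epsilon$. Consequently,

$$T_i'=G(T_i)+\tau+\frac{v^Tm^l}{\|v\|^2}+e_i,\qquad|e_i|\le\epsilon+\frac{3M\epsilon}\kappa\le\frac\delta4 .$$

The two middle terms are the same for all normal agents. Thus $|T_i'-T_{i'}'|\le\delta/2+\delta/2$. ∎

### C. Safety-Preserving Control Action

Fix an $\eta$-resilient family with $x_0\in D_\emptyset$. Let $z^k$ be the state estimate of frame $k$. The reference state is $x_0$ in frame $0$ and $z^{k-1}$ in frame $k\ge1$.

The agents maintain a list $B^k$, starting from $B^0=\emptyset$. Let $y^k$ be a nearest point of $D_{B^k}$ to $z^k$, and set

$$p^k=z^k-y^k,\qquad d_k=\|p^k\|,\qquad d_*=8M^2\tau/\eta .$$

If $d_k\le d_*$, set $K_i^k=\mathcal U_i$ and $B^{k+1}=B^k$. Otherwise, define the *safety-preserving control set*

$$K_i^k=\Big\{u\in\mathcal U_i:\max_{w\in W_i(z^k,u)}(p_i^k)^Tw\le\gamma_i^{\min}(z^k,p_i^k)+\frac\eta4\|p_i^k\|\Big\}.$$

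In this case, once $z^{k+1}$ is available, form $B^{k+1}$ by adding to $B^k$ every agent $j\notin B^k$ that violates

$$(p_j^k)^T(z_j^{k+1}-z_j^k)\le\tau\Big(\gamma_j^{\min}(z^k,p_j^k)+\frac\eta2\|p_j^k\|\Big). \tag{9}$$

From the end of the signaling phase until its next frame, agent $i$ may apply any inputs in $K_i^k$. This set is nonempty by the definition of $\gamma_i^{\min}$. For a control-affine agent with polytopic $\mathcal U_i$, the input can therefore be obtained from the always feasible QP

$$u_i=\arg\min_{u\in K_i^k}\|u-u_{i,\mathrm{nom}}\|^2 .$$

The nominal input need not be known to the other agents.

For the analysis, let $T^k$ be the start time of frame $k$ for one fixed normal agent. If Lemma 3 applies in frame $k$, then

$$\|x(t)-z^k\|\le M\big(\tau+(Q+3)\sigma\big)\le2M\tau\qquad\forall t\in[T^k,T^{k+1}+Q\sigma]. \tag{10}$$

If it also applies in frame $k+1$, then

$$\|z^k-x(T^k)\|+\|z^{k+1}-x(T^k+\tau)\|\le4M\sigma,\qquad\|z^{k+1}-z^k\|\le2M\tau. \tag{11}$$

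**Lemma 4.** *Suppose Lemma 3 applies in frames $k$ and $k+1$, the normal agents share $B^k\in\mathbb A$, and $d_k>d_*$. Then every normal agent satisfies (9). If in addition $B^{k+1}=B^k$ and $Ld_k\le\eta/4$, then $d_{k+1}\le d_k$.*

*Proof.* Write $p=p^k$. A normal agent $j$ applies inputs in $K_j^k$ throughout $[T^k,T^k+\tau]$, except for a total time of at most

$$(Q+2)\sigma+2(\delta+\epsilon)\le(Q+3)\sigma.$$

While it does so, (10) shows that $p_j^T\dot x_j$ exceeds $\gamma_j^{\min}(z^k,p_j)$ by at most $(\eta/4+2LM\tau)\|p_j\|$. At other times the excess is at most $2M\|p_j\|$. Integrating and using (11) gives

$$p_j^T(z_j^{k+1}-z_j^k)\le\tau\gamma_j^{\min}(z^k,p_j)+\Big(\frac{\eta\tau}4+2LM\tau^2+2M(Q+5)\sigma\Big)\|p_j\| .$$

The last bracket is at most $(\tfrac14+\tfrac1{64}+\tfrac18)\eta\tau<\eta\tau/2$, which proves (9). The same calculation shows that every agent, whatever it does, satisfies (9) with $\gamma_j^{\max}$ in place of $\gamma_j^{\min}$.

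Now suppose $B^{k+1}=B^k$ and $Ld_k\le\eta/4$. Sum (9) over $j\notin B^k$, and sum its $\gamma_j^{\max}$ version over $j\in B^k$. Since $p$ is a proximal normal to $D_{B^k}$ at $y^k$, Condition 3 gives

$$p^T(z^{k+1}-z^k)\le\tau\Big(H_{B^k}(y^k,p)+\big(Ld_k+\tfrac\eta2\big)\|p\|_\Sigma\Big)\le-\frac{\eta\tau}4d_k .$$

Therefore

$$d_{k+1}^2\le\|z^{k+1}-y^k\|^2\le d_k^2-\frac{\eta\tau}2d_k+4M^2\tau^2\le d_k^2,$$

where the last inequality uses $d_k>d_*$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\eta\in(0,1]$, and let $x_0\in\Omega^\eta$. Suppose that, with $c=10^{-10}$,*

$$\Gamma,\ \nu\le\frac{c\,\kappa^3\eta^3}{LM^5N^3n^{3/2}},\qquad\rho\le\frac{c\,\kappa^2\eta}{M^3N^2n^{3/2}} .$$

*Then the local controllers above are safe from $x_0$. All normal agents compute the same lists $B^k$, and no normal agent is ever listed.*

*Proof.* Since $Q+5\le12nN$ and $\beta\ge1/(4N)$,

$$\frac\epsilon\tau\ge\frac{\kappa^2\eta}{1.1\cdot10^7\,M^3N^2n^{3/2}} .$$

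The stated bounds therefore imply (5).

Fix $A\in\mathbb A$ and any resulting trajectory. We have $x_0\in D_\emptyset\subseteq D_A\subseteq S_A$, so Assumption 2 guarantees that a normal agent exists. We prove the following statements by induction on $k$:

- **(a)** The hypotheses of Lemma 3 hold in frame $k$, with $T=T^k$.
- **(b)** The normal agents share $B^k\subseteq A$, and $d_k\le d_*+2M\tau(1+|B^k|)$.

For $k=0$, the start times differ by at most $\Gamma\le\delta$, and a normal agent is $\kappa$-visible at $x_0$. Up to time $T^0+Q\sigma$, the state remains within $M(\Gamma+Q\sigma)\le2M\tau$ of $x_0$, and hence in $S_A$. This gives (a). Statement (b) follows from $d_0\le\sigma+M\Gamma\le2M\tau$.

Assume both statements for $k$. Since $|B^k|\le N-1$,

$$d_k\le\frac{10M^2N\tau}{\eta}\le\frac{\eta}{12L}.$$

By (10) and (4), the state is within $d_k+2M\tau<\eta$ of $D_{B^k}\subseteq D_A$ throughout $[T^k,T^{k+1}]$. Condition 1 then gives $x(t)\in S_A$ on this interval.

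In particular, some normal agent is $\kappa$-visible at $x(T^k)$. By (10) and (4), that agent is $(15\kappa/16)$-visible at $z^k$. Together with (10) and the last bound of Lemma 3, this proves (a) for $k+1$.

The normal agents thus share $z^{k+1}$, and so they share $B^{k+1}$. Lemma 4 gives $B^{k+1}\subseteq A$, which implies $B^{k+1}\in\mathbb A$. By Condition 2 and (11), we always have $d_{k+1}\le d_k+2M\tau$. There are three cases:

- If $d_k\le d_*$, then $d_{k+1}\le d_*+2M\tau$.
- If the list grows, the bound in (b) grows by at least $2M\tau$.
- Otherwise, $d_{k+1}\le d_k$ by Lemma 4.

In each case (b) holds for $k+1$. Finally, $T^{k+1}-T^k\ge\tau-2\sigma>0$, so $T^k\to\infty$ and safety holds for all time. ∎

**Remark 5.** An adversary that always satisfies (9) is never identified. It does not need to be, because it then contributes its share to safety. Each enlargement of the list costs at most $2M\tau$ in distance, and there are at most $|A|$ enlargements.

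We can now answer Problem 1. Let $\mathcal C^\eta$ be the set of states from which some centralized controller is safe for $\mathcal P^\eta$. Let $\mathcal L^\eta$ be the set of states from which local controllers are safe for $\mathcal P^\eta$, for some positive $\Gamma,\nu,\rho$.

**Corollary 1.** *Under Assumptions 1 and 2, for $0\le\eta<\kappa/2$,*

$$\bigcup_{\eta'>\eta}\Omega^{\eta'}\subseteq\mathcal L^\eta\subseteq\mathcal C^\eta\subseteq\Omega^\eta .$$

*Consequently, the sets of robustly safe initial states coincide:*

$$\bigcup_{\eta>0}\mathcal L^\eta=\bigcup_{\eta>0}\mathcal C^\eta=\bigcup_{\eta>0}\Omega^\eta .$$

*For all but countably many $\eta\in[0,\kappa/2)$, the sets $\mathcal L^\eta$, $\mathcal C^\eta$ and $\Omega^\eta$ differ by Lebesgue null sets.*

*Proof.* The problem $\mathcal P^\eta$ satisfies Assumption 1, and it satisfies Assumption 2 with constant $\kappa-2\eta$. The first inclusion follows from (3) and Theorem 2 applied to $\mathcal P^\eta$. The second holds because local controllers are a special case of centralized ones. The third follows from (3) and Theorem 1.

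All three families decrease as $\eta$ increases, so their unions agree. The sets $\Omega^\eta\setminus\bigcup_{\eta'>\eta}\Omega^{\eta'}$ are measurable by Remark 4 and are pairwise disjoint. Only countably many of them can have positive measure. ∎

## V. Systems with Only $F$ Visible Agents

If all agents sample simultaneously and exactly, they can simply run identical copies of one sampled-data controller. The next result shows that this changes when the sampling times are interleaved and every visible agent may be adversarial.

**Theorem 3.** *Let $F\ge0$, $N\ge F+2$ and $\mathbb A=\{A:|A|\le F\}$. There exist a control-affine system satisfying Assumption 1, a single safe set $S_A=S$, and a state $x_0$ with the following properties.*

1. *There are $F$ agents that are $1$-visible at every state.*
2. *A centralized controller is safe from $x_0$ for $\mathcal P^{1/100}$. In particular, $x_0\in\Omega^{1/100}$.*
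3. *For any sampling times at which agents $1$ and $2$ never sample simultaneously, no local controllers are safe from $x_0$. This holds even if $\nu=\rho=0$ and the sampling times are known in advance.*

*Proof.* **The system.** All inputs lie in $[-1,1]$. Agents $i=1,2$ have coordinates $(a_i,b_i)$ with

$$(\dot a_i,\dot b_i)=(-u_i,u_i)+\phi_i,\qquad\phi_i\in[-1.01,1.01]^2 .$$

Agent $1$ has three further coordinates:

$$\dot\theta=1,\qquad\dot\zeta=\phi_\zeta,\qquad\dot y=600\operatorname{sat}(1-\theta)\operatorname{clip}(\zeta)+\phi_y .$$

Here $|\phi_\zeta|\le1.01$, $|\phi_y|\le0.01$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

The $F$ agents in $J=\{3,\dots,F+2\}$ satisfy $\dot x_j=u_j$, which gives Property 1. Any remaining agents satisfy $\dot x_j=0$.

Write $a=a_1+a_2$ and $b=b_1+b_2$. Let $x_0=0$, and let $S$ be the complement of

$$O=\big\{|\theta-100|<1,\ \ a-y>50,\ \ b+y>50,\ \ x_j<1\ \forall j\in J\big\}.$$

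**The centralized controller.** Command $u_j=1$ for $j\in J$. Command $u_1=u_2=0$ until time $2$. Afterwards, command $u_1=u_2=1$ if $y(2)\ge0$, and $u_1=u_2=-1$ otherwise.

In $\mathcal P^{1/100}$, the value of $\theta$ keeps the state farther than $0.01$ from $O$ unless $98<t<103$. If some $j\in J$ is normal, then $x_j>2$ at those times, and the state is safe.

Otherwise $A=J$, so agents $1$ and $2$ are normal. For $t\ge2$ we have $\theta>1$ and hence $|\dot y|\le0.02$. If $y(2)\ge0$, then $\dot a_i\le1.02$ before time $2$ and $\dot a_i\le0.02$ afterwards. Thus $a-y<11$ on $[2,103]$. If $y(2)<0$, the same argument gives $b+y<11$. With Theorem 1 and (3), this proves Property 2.

**A chain of paths.** Fix the local controllers, their clocks and their sampling times. Take $A=J$, and let these agents remain at $0$.

The sampling times of agents $1$ and $2$ in $[0,100]$ form disjoint finite sets. There is therefore a Lipschitz function $\chi:[0,100]\to[0,1]$ that equals $1$ at the samples of agent $1$ and $0$ at those of agent $2$. Choose $\mu\in(0,0.01]$ with $\mu|\dot\chi|\le0.01$ almost everywhere. Let $0=t_0<\dots<t_m=100$ include all these sampling times.

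A *path* is a state trajectory starting at $0$, together with a parameter $\alpha\in[-1,1]$, such that

$$\theta=t,\qquad\zeta=\alpha t,\qquad y=600\alpha\int_0^{\min\{t,1\}}s(1-s)\,ds,\qquad x_j=0\quad(j\ge3).$$

For a path $X$ on $[0,t_r]$, let $u_i[X]$ be the input that agent $i$ generates when its samples are taken from $X$. For $r<m$, this input is determined on $[0,t_{r+1})$.

For $r=0,\dots,m$ we construct a finite sequence of paths on $[0,t_r]$, labeled alternately $1$ and $2$. The first path has $\alpha=-1$ and the last has $\alpha=1$. Any two consecutive paths, $X$ labeled $1$ and $X'$ labeled $2$, will have two properties.

(i) With $u=u_1[X]$ and $u'=u_2[X']$, each of the two paths satisfies

$$(\dot a_1,\dot b_1)=\lambda(1-u,1+u),\qquad(\dot a_2,\dot b_2)=(1-\lambda)(1-u',1+u') \tag{12}$$

for its own piecewise constant function $\lambda(t)\in[0,1]$.

(ii) Their parameters differ by at most $\mu/100$, and each coordinate $a_i,b_i$ differs by at most $r\mu/m$ at all times.

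For $r=0$, take sufficiently closely spaced parameters from $-1$ to $1$.

Given the sequence for $r<m$, consider a consecutive pair $X,X'$. The inputs $u,u'$ are constant on $[t_r,t_{r+1})$. Let $X^{\lambda}$ and $X'^{\lambda}$ be the extensions of the two paths by (12) with constant $\lambda$. For an odd integer $P\ge200m/\mu$, replace the pair by

$$X^{1},\ X'^{\,1-1/P},\ X^{1-2/P},\ \dots,\ X'^{\,0},$$

with inherited labels and parameters.

Each new consecutive pair extends the old pair, so (i) holds. The coordinate differences grow by at most $200/P\le\mu/m$, so (ii) holds.

The extension $X^1$ keeps $(a_2,b_2)$ constant and therefore does not depend on $X'$. Similarly, $X'^{\,0}$ does not depend on $X$. The sequences built from neighboring pairs thus share their endpoints. Reversing them where necessary, we concatenate them into the sequence for $r+1$.

**An unsafe execution.** At $t=100$, every path satisfies $a,b\ge0$, $a+b=200$ and $y=100\alpha$. The quantity

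$$\psi=(a-y)-(b+y)$$

is therefore nonnegative on the first path and nonpositive on the last. Choose consecutive paths $X,X'$, labeled $1,2$, whose values of $\psi$ have zero between them. Define

$$x(t)=\chi(t)X(t)+(1-\chi(t))X'(t).$$

Agent $1$ samples $X$ and agent $2$ samples $X'$ along this trajectory. Their inputs are thus $u_1[X]$ and $u_2[X']$.

The velocities (12) are produced by disturbances in $[-1,1]^2$, since

$$\lambda(1-u,1+u)-(-u,u)=\lambda(1,1)+(1-\lambda)(u,-u),$$

and likewise for agent $2$. Each path also has $\phi_\zeta=\alpha$ and $\phi_y=0$. The equation for $y$ is linear in $\zeta$ along these paths and their convex combinations, because $|\zeta|\le1$ for $t\le1$ and the coefficient vanishes afterwards.

It follows that $x$ solves the dynamics with the convex combination of the two disturbances, plus the term $\dot\chi\,(X-X')$. By (ii), each coordinate of this term has magnitude at most $0.01$. The term vanishes in $\theta$ and in $x_j$ for $j\ge3$. Hence $x$ is an admissible closed-loop trajectory.

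At $t=100$ it satisfies $|\psi|\le6\mu$ and $(a-y)+(b+y)=200$. Both $a-y$ and $b+y$ therefore exceed $99$, and $x(100)\in O$. ∎

### A. Discussion

In the system of Theorem 3, suppose all agents instead sample simultaneously and exactly, with $\Gamma\le1$. Then agents $1$ and $2$ can both use the sign of $y$ at the first sample after time $2$, and safety is restored. The failure is caused by interleaving alone.

If $N\ge F+3$, safety is also restored by giving one idle agent the dynamics $\dot x_j=u_j$. This follows from Theorem 2, although that agent's state does not enter the safe set.

The results have several limitations:

- Theorem 2 uses full-state measurements, constant input sets, small clock rate errors, and first samples within $\Gamma$ of each other. Its constants are conservative.
- Signaling interrupts the nominal controller in every frame, for a time $Q\sigma\le\eta\tau/(16M)$.
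- Computing the largest resilient family requires solving the games in Remark 4. Any smaller $\eta$-resilient family can be used without changing the proof.
- Theorem 3 concerns deterministic controllers and worst-case systems. A particular system may be safe with fewer visible agents.

## VI. Conclusion

This paper characterized the robustly safe initial states of a multi-agent system with unidentified adversaries by a nested family of invariance conditions. With $F+1$ visible agents and sufficiently accurate sampling and clocks, message-free asynchronous controllers are safe from all of these states. With only $F$ visible agents and $N\ge F+2$, deterministic controllers can fail at every sampling rate. Open questions include limited sensing ranges, randomized controllers, and the exact safe set when Assumption 2 fails.
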